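# Marginal Factorizations Are Exponentially More Succinct Than Bayesian Networks

Claude

*Autonomous unpublished manuscript*

The joint probability distribution (jpd) of a Bayesian network is a ratio of products of its own marginals, and this equation is equivalent to a set of conditional independence statements. In this article, we ask whether every small formula with this property can be replaced by a small Bayesian network. We show that it cannot, even approximately. In particular, we construct a strictly positive jpd on $n$ binary variables that has such a factorization into $O(n)$ marginals of bounded size, although every Bayesian network on these variables within total variation distance 0.99 of it has a node with $\Omega(n)$ parents. Moreover, a Shannon-type inequality on sets of bounded size gives the entropy of this jpd exactly, whereas every chain-rule bound with conditioning sets of size $o(n)$ exceeds it by $\Omega(n)$ bits.

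## 1. INTRODUCTION

A Bayesian network (BN) describes a large jpd by small conditional probability distributions (CPDs) arranged along a directed acyclic graph (DAG). Wu and Wong¹ wrote each CPD as a quotient of marginals, canceled common factors, and proved that the resulting *intrinsic factorization* characterizes the equivalence class of the DAG. They recovered the DAGs of the class by letting numerators absorb denominators, and they proposed marginal factorizations as a subject for further study.

An intrinsic factorization has two virtues. It gives the jpd in closed form from its marginals, with no normalizing constant, and its validity is equivalent to a list of conditional independence (CI) statements. Studený's structural imsets² supply a much larger family of formulas with both virtues. These express CI structures that no DAG expresses, and imsets have been worked out for undirected graphs, chain graphs, and ancestral graphs.³⁻⁵ However, expressing more independencies need not give more jpds a short description, because a BN may ignore some independencies and still be small. We know of no earlier result that decides whether the larger family is more succinct.

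In this article, we prove that it is exponentially more succinct. The gap occurs for binary variables and strictly positive probabilities, it survives approximation, and it is the largest possible up to the constant in the exponent. It also shows that the chain-rule entropy bounds used in approximate inference⁶˒⁷ can miss a linear amount of what Shannon's inequalities deduce from small marginals.

Several ingredients have precedents. Formulas of the Bethe type can be exact on graphs with cycles at special parameter values,⁸ and our task is to obtain a formula that is equivalent to CI statements. In database theory, fractional entropy inequalities are known to beat single chains drawn from a prescribed list of constraints,⁹ whereas our BNs may use any CPDs whatever. Our lower bound uses the local indistinguishability of expanding parity systems¹⁰˒¹¹ and a closure argument from proof complexity.¹²

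Section 2 fixes the terminology. Section 3 constructs the jpd and its factorization. Section 4 proves the lower bound and states the separation (Theorem 3). Section 5 concludes.

## 2. BACKGROUND

Let $U$ be a set of $n$ discrete variables with jpd $p(U)$. We write $AB$ for $A\cup B$, $p(A)$ for a marginal, and $H(A)$ for its entropy in bits, with $H(\emptyset)=0$. Put $H(A|C)=H(AC)-H(C)$ and, for disjoint sets,

$$I(A;B|C)=H(AC)+H(BC)-H(ABC)-H(C).$$

This quantity is nonnegative, and it vanishes exactly when the CI statement $A\perp B\mid C$ holds. Relative entropy is denoted by $D$. The *overlap* of two jpds is $\sum_x\min(p(x),q(x))$, which is one minus their total variation distance.

A BN over $U$ is a jpd $q(U)=\prod_v q(v|pa(v))$, where $pa(v)$ is the parent set of $v$ in a DAG on $U$. Its *in-degree* is $\max_v|pa(v)|$.

**Definition 1.** A *marginal factorization* is an equation

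$$p(U)=\prod_{\emptyset\ne A\subseteq U}p(A)^{k(A)}\tag{1}$$

with integer exponents. Its *width* is the largest $|A|$ with $k(A)\neq0$, and its *length* is $\sum_A|k(A)|$.

**Definition 2.** Equation 1 is *structural* if there are positive rationals $\lambda_j$ such that

$$\sum_A k(A)H(A)-H(U)=\sum_j\lambda_j\,I(A_j;B_j|C_j)\tag{2}$$

as a linear identity in the symbols $H(A)$.

In the language of Ref. 2, the exponents then define a structural imset. The following fact is due to Studený,² and we include its short proof.

**Theorem 1.** *Suppose Equation 2 holds. Every jpd satisfies $H(U)\le\sum_Ak(A)H(A)$. A strictly positive jpd satisfies Equation 1 if and only if $A_j\perp B_j\mid C_j$ for all $j$.*

**Proof.** The right side of Equation 2 is nonnegative. If Equation 1 holds, taking expected logarithms shows that the left side vanishes, and hence so does every term on the right. Conversely, substitute $-\log p(x_A)$ for $H(A)$ in Equation 2. The CI statements make every term on the right zero, which gives Equation 1 at $x$. ∎

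**Example 1.** Let $pr(v)$ be the set of predecessors of $v$ in a topological ordering of a DAG. Then

$$\sum_vH(v|pa(v))-H(U)=\sum_vI\big(v;\,pr(v)-pa(v)\,\big|\,pa(v)\big).$$

Thus the intrinsic factorization of a BN of in-degree $d$ is structural, with width at most $d+1$ and length at most $2n$.

We use two standard tail bounds.¹³ A binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. If $f$ is a function of at most $N$ independent variables, and changing one of them changes $f$ by at most 2, then for $y>0$,

$$\Pr(f-\mathbb Ef\ge y)\le e^{-y^2/(2N)}.\tag{3}$$

## 3. A STRUCTURAL FACTORIZATION BEYOND DAGs

### 3.1. The Motivation

We first note why absorbing denominators cannot lead outside the class of BNs. The argument is a form of the cluster inequalities studied in Ref. 14.

**Remark 1.** Suppose all denominators of a structural factorization can be absorbed. By the chain rule, it becomes a product of CPDs $p(v_j|P_j)$ of single variables. Evaluate Equation 2 when one variable is a fair bit and the others are constant. The right side is zero, so each variable occurs exactly once as a $v_j$. If the parent sets $P_j$ formed a directed cycle, we could let the variables on the cycle equal one fair bit and keep the others constant. Theorem 1 would then give $1\le0$. Hence the product is a BN.

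This argument does not apply to the *square* of a jpd.

**Example 2.** Divide $U$ into five *layers* $X,X',Z,Z',W$, and assume $X\perp X'\mid ZZ'$. Then

$$\begin{aligned}p(U)^2={}&p(X)\,p(Z|X)\,p(Z'|XZ)\cdot p(X')\,p(Z'|X')\,p(Z|X'Z')\\&\cdot p(W|XX'ZZ')\cdot p(W|ZZ')\,p(XX'|ZZ'W).\end{aligned}\tag{4}$$

Indeed, the right side is $p(U)^2\,p(XZZ')\,p(X'ZZ')/\big(p(XX'ZZ')\,p(ZZ')\big)$.

We call the nine CPDs in Equation 4 *steps*, numbered from left to right. Our plan is to make every step split into small CPDs while placing an obstacle in the way of every ordering of the variables. The obstacles follow ten patterns.

**Definition 3.** The *patterns* are the five quadruples $(a,b;s,t)$ of layers in Table I, together with their five mirror images. A mirror image exchanges $X$ with $X'$ and $Z$ with $Z'$.

**Table I.** The entry $+L$ means that the step conditions on $L$. The entry $-L$ means that $L$ does not occur in the step.

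| Pattern | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $g_1=(Z,Z;X,Z')$ | −Z | +X | +X | −Z | −Z | +Z′ | +Z′ | +Z′ | +Z′ |
| $g_2=(X',Z;Z',Z')$ | −X′ | −X′ | −X′ | −Z | −Z | +Z′ | +Z′ | +Z′ | +Z′ |
| $g_3=(W,W;Z',Z')$ | −W | −W | −W | −W | −W | −W | +Z′ | +Z′ | +Z′ |
| $g_4=(X',Z;X',W)$ | −X′ | −X′ | −X′ | −Z | −Z | +X′ | +X′ | −X′ | +W |
| $g_5=(X,W;X',W)$ | −W | −W | −W | −W | −W | −W | +X′ | −X | +W |

**Lemma 1.**

*(a) For every pattern $(a,b;s,t)$ and every step, either the step conditions on $s$ or $t$, or one of $a,b$ does not occur in it.*

*(b) For every ordering of the layers, some pattern satisfies $\max(a,b)\le\min(s,t)$.*

**Proof.** Part (a) follows from Table I, because the list of steps is its own mirror image. For (b), we may assume $Z<Z'$. If $Z<X$, use $g_1$. Otherwise $X<Z<Z'$. If $X'<Z'$, use $g_2$, and if $W<Z'$, use $g_3$. In the remaining case $X'$ and $W$ come last. Use $g_4$ if $X'<W$, and $g_5$ if $W<X'$. ∎

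### 3.2. The Construction

From now on $M$ is a sufficiently large absolute integer constant, and

$$\varepsilon=2^{-M},\qquad \Delta=1690\,\varepsilon^{-6}.$$

Let $m$ be a sufficiently large multiple of $2^M$. The numbers $1,\dots,m$ are called *sites*. At each site $i$ there are twenty *cells*, namely $(i,g,1)$ and $(i,g,2)$ for each pattern $g$.

A *check* consists of eleven *input* sites, a first cell, and a second cell. Its sites are its inputs and the sites of its two cells. For a family of checks, let $r_i$ be the number of checks through $i$. Let $N(i)$ consist of $i$ and all sites of those checks.

**Lemma 2.** *There is a family of at most $\varepsilon^{-3}m$ checks with the following properties.*

*(a) Each check has thirteen distinct sites, and $r_i\le\Delta$ for all $i$.*

*(b) Two checks through $i$ share no other site, and a check avoiding $i$ has at most one site in $N(i)$.*

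*(c) For every set $\mathcal S$ of at most $10\varepsilon m$ checks, at least $|\mathcal S|$ sites are inputs of exactly one check in $\mathcal S$.*

*(d) For any two sets of $\varepsilon m$ cells, at least $2M^2m$ checks have their first cell in the first set and their second cell in the second set.*

**Proof.** Put $L=\varepsilon^{-3}$. Draw $Lm$ checks, choosing all inputs and cells independently and uniformly.

For $1\le j\le10\varepsilon m$, the probability that some $j$ checks have all their inputs within $6j$ sites is at most

$$\binom{Lm}{j}\binom m{6j}\Big(\frac{6j}m\Big)^{11j}\le\Big[e^76^5L\Big(\frac jm\Big)^4\Big]^j\le\big(e^76^510^4\varepsilon\big)^j.$$

The sum over $j$ is below $1/4$. Outside this event, the $11j$ inputs of any $j$ checks cover at least $6j$ sites. At least $2\cdot6j-11j=j$ of these sites are covered only once.

For two fixed sets of cells, the count in (d) is binomial with mean $2^Mm/400$. There are at most $2^{40m}$ pairs of sets. With probability above $3/4$, all these counts are therefore at least $2^Mm/800\ge(2M^2+1)m$.

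Now delete each check that repeats a site, shares two sites with another check, or belongs to three checks meeting pairwise in three distinct sites. The expected number of such checks is bounded independently of $m$. Also delete each check through a site with $r_i>\Delta$. A given site of a given check lies in at most $13L$ other checks on average. By Markov's inequality, the expected number of these deletions is at most $13Lm\cdot13L/\Delta=m/10$. Thus at most $m$ checks are deleted in all, with probability above $3/4$.

Some outcome meets all three requirements, and its remaining checks satisfy (a)–(d). ∎

Fix such a family. All bits below take values in $\mathbb F_2$. For each pattern $g=(a,b;s,t)$, we build a *system* of *plain bits*:

- a *source* $\sigma_i$ in layer $s$, at each site $i$;
- a *copy* $\tau_{c,i}$ in layer $t$ at site $i$, for each check $c$ and each input $i$ of $c$;
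- two *shares* for each check $c$: a bit $\alpha_c$ in layer $a$, placed in the first cell of $c$, and a bit $\beta_c$ in layer $b$, placed in the second cell.

The bits $\sigma_i$ and $\alpha_c$ are uniform. The others are determined by the *copy equations* and *check equations*

$$\tau_{c,i}+\sigma_i=\xi_{c,i},\qquad \alpha_c+\beta_c+\sum_{i\text{ input of }c}\tau_{c,i}=\xi_c.\tag{5}$$

Each noise bit $\xi$ equals 1 with probability $1/4$. All uniform bits and noise bits, in all ten systems, are independent.

**Definition 4.** The set $U$ has one binary variable for each plain bit, with the same layer and site. In the system of $g=(a,b;s,t)$:

- each share is itself a variable;
- the variable for $\sigma_i$ is $\sigma_i$ plus the sum of all shares of layer $s$ in the cell $(i,g,1)$;
- the variable for $\tau_{c,i}$ is $\tau_{c,i}$ plus the sum of all shares of layer $t$ in the cell $(i,g,2)$.

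These sums run over the shares of all ten systems. Let $p(U)$ be the resulting jpd.

A *block* is the set of variables with a given layer and site. The variables of a block are an invertible linear function of its plain bits. The plain bits, in turn, are an invertible linear function of the uniform bits and noise bits. Hence $p$ is strictly positive. Moreover, $10m\le n\le140\varepsilon^{-3}m$, so $n=\Theta(m)$.

### 3.3. The Marginal Factorization

For $A\subseteq U$ and a set $R$ of sites, let $A_R$ be the part of $A$ located in $R$. We write $A_i$ for a single site and $A_c$ for the sites of a check.

We carry out each step one block at a time. That is, we start with the layers on which it conditions and add the blocks of its other layers in any fixed order. A *move* $(A,V,i)$ records the current set $A$, the next block $V$, and the site $i$ of that block. The nine steps have $10m$ moves in all.

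**Lemma 3.** *The following statements hold in $p$.*

*(a) For every move, $V\perp A-A_{N(i)}\mid A_{N(i)}$.*

*(b) For every move, the sets $A_c-A_i$, for the checks $c$ through $i$, are mutually independent given $A_i$, and also given $A_iV$.*

*(c) For every set $R$ of sites, $X_R\perp X'_R\mid Z_RZ'_R$.*

**Proof.** All the sets involved are unions of blocks, so we may replace variables by plain bits. The systems are independent, so we may treat them separately. We use the fact that independent groups of bits remain independent when a part of each group is conditioned on.

Fix a system $(a,b;s,t)$ and a move. By Lemma 1(a), either $A$ contains all sources, or $A$ contains all copies, or $AV$ contains at most one share of each check. In the last case, the shares in $AV$ are uniform and independent of each other and of all sources and copies. The parts of $AV$ at different sites are then independent, which gives (a) and (b). We turn to the first two cases.

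(a) Given all sources, the groups formed by the copies and shares of each check are independent. The law of such a group depends only on the sources at the sites of that check. Given all copies, the single sources $\sigma_j$ and the pairs $(\alpha_c,\beta_c)$ are independent. Their laws depend only on the copies at $j$ and the copies of $c$, respectively. In either case, the law of $V$ given $A$ depends only on $A_{N(i)}$.

(b) For each check $c$ through $i$, let $\Gamma_c$ consist of the copy or share of $c$ at $i$, together with all bits at the other sites of $c$. By Lemma 2(b), these groups and $\sigma_i$ partition the bits in $N(i)$. A share in $N(i)$ whose check avoids $i$ has its partner outside $N(i)$, so it is uniform and independent of all other bits in $N(i)$. The remaining bits of different groups are functions of $\sigma_i$ and of disjoint sets of uniform bits and noise bits. Thus the groups $\Gamma_c$ are independent given $\sigma_i$, which settles the first case.

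Furthermore, $\Gamma_c$ depends on $\sigma_i$ only through $\tau_{c,i}$, and not at all if $i$ is not an input of $c$. Hence $\sigma_i$ and the groups are independent given all copies at $i$. This settles the second case.

(c) Each of $g_1,\dots,g_4$ uses at most one of the layers $X,X'$. The system of $g_5$ has no bits in $ZZ'$. Its bits in $X$ are the $\alpha_c$ and its bits in $X'$ are the $\sigma_i$, and these are independent. The mirror images are treated in the same way. ∎

Lemma 3 already turns Equation 4 into a formula for $p(U)^2$ with small CPDs. We now obtain a formula for $p(U)$ itself, with integer exponents.

**Theorem 2.** *The jpd $p$ satisfies a structural marginal factorization of width at most $10(1+\Delta)(1+12\Delta)$ and length $O(n)$.*

**Proof.** We work with linear expressions in the symbols $H(\cdot)$. Call an expression *tight* if it is a sum of terms $I(\cdot\,;\cdot\,|\,\cdot)$ whose CI statements hold in $p$. Define

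$$\begin{aligned}\Phi(A)&=\sum_cH(A_c)-\sum_i(r_i-1)H(A_i)-H(A),\\ \Psi_i(A)&=\sum_{c\ni i}H(A_c)-(r_i-1)H(A_i)-H(A_{N(i)}).\end{aligned}$$

Thus $\Phi(A)$ is the Bethe approximation of $H(A)$ minus $H(A)$. If $B_1,\dots,B_{r_i}$ are the disjoint sets $A_c-A_i$ for $c\ni i$, then

$$\Psi_i(A)=\sum_{j=2}^{r_i}I(B_j;B_1\cdots B_{j-1}\mid A_i).$$

By Lemma 3(b), both $\Psi_i(A)$ and $\Psi_i(AV)$ are tight for every move. Because $V$ lies at site $i$, expanding both sides gives

$$\Phi(AV)-\Phi(A)=I\big(V;A-A_{N(i)}\mid A_{N(i)}\big)+\Psi_i(AV)-\Psi_i(A).\tag{6}$$

The first term on the right is tight by Lemma 3(a). Summed over all moves, the left side telescopes to

$$2\Phi(U)+\big[\Phi(XZZ')+\Phi(X'ZZ')-\Phi(XX'ZZ')-\Phi(ZZ')\big].$$

Write $I_R=I(X_R;X'_R\mid Z_RZ'_R)$, which is tight by Lemma 3(c). The expression in brackets equals

$$\sum_cI_c-\sum_i(r_i-1)I_i-I(X;X'\mid ZZ').$$

Put

$$K=\sum_{\text{moves}}\Psi_i(A)+\sum_cI_c+\sum_iI_i.$$

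The sum of Equation 6 over all moves now reads

$$2\Phi(U)+K=\sum_{\text{moves}}\Big[I\big(V;A-A_{N(i)}\mid A_{N(i)}\big)+\Psi_i(AV)\Big]+\sum_ir_iI_i+I(X;X'\mid ZZ').$$

The right side is tight, and so is $K$. Therefore $2(\Phi(U)+K)$ is tight.

Define integers $k(A)$ by

$$\sum_Ak(A)H(A)=\sum_cH(U_c)-\sum_i(r_i-1)H(U_i)+K.$$

Then $\sum_Ak(A)H(A)-H(U)=\Phi(U)+K$ is one half of a tight expression. The factorization with these exponents is structural, and $p$ satisfies it by Theorem 1.

Every set that occurs lies within some $U_{N(i)}$. There are at most $1+12\Delta$ sites in $N(i)$ and at most $10(1+\Delta)$ variables at a site, which bounds the width. Each move, check, and site contributes a bounded amount to the length. ∎

## 4. THE SEPARATION FROM BAYESIAN NETWORKS

Every ordering of $U$ has an initial segment in which one system shows many of its shares while most of its sources and copies are still masked. The visible shares then have a correlation that small marginals cannot detect. We first explain why a BN cannot reproduce such a correlation, and then we locate the segment.

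### 4.1. A Criterion for Inapproximability

Let $T$ be a set of binary variables and $G$ a subgroup of $\mathbb F_2^T$. A marginal $P(B)$ is *$G$-invariant* if $P(x_B+u_B)=P(x_B)$ for all $x$ and all $u\in G$.

Suppose that a DAG on $T$ is given and every marginal $P(\{v\}\cup pa(v))$ is $G$-invariant. Then the BN $\prod_vP(v|pa(v))$ is $G$-invariant as well. Here a CPD is taken to be uniform when its condition has probability zero.

**Lemma 4.** *Let $P$ be a jpd on $T$, let $q$ be a BN on $T$ of in-degree at most $d$, and let $\ell\ge1$ be an integer. Suppose that all marginals of $P$ on at most $\ell(d+1)$ variables are $G$-invariant. Suppose also that an event $F$ fills at most a fraction $2^{-h}$ of each coset of $G$. Then, for every $h'$,*

$$\eta:=\sum_{x\in F}\min\big(P(x),2^{h'}q(x)\big)\le2^{-(h-h')/(\lceil|T|/\ell\rceil+1)}.$$

**Proof.** Assume $\eta>0$. Let $\mu$ be the jpd that equals $\min(P,2^{h'}q)/\eta$ on $F$ and zero elsewhere. Then

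$$D(\mu\|P)\le\log(1/\eta),\qquad D(\mu\|q)\le h'+\log(1/\eta).$$

Cut a topological ordering for $q$ into $\lceil|T|/\ell\rceil$ runs of at most $\ell$ consecutive variables. Let $B_v$ consist of $pa(v)$, the earlier members of the run of $v$, and their parents. All members of $B_v$ precede $v$, and $|vB_v|\le\ell(d+1)$. The BN $q^+=\prod_vP(v|B_v)$ is therefore $G$-invariant, so $q^+(F)\le2^{-h}$. As $\mu$ is supported on $F$, we obtain

$$h\le D(\mu\|q^+)=\Big[\sum_vH_\mu(v|B_v)-H_\mu(T)\Big]+\sum_v\Big[D\big(\mu(vB_v)\|P(vB_v)\big)-D\big(\mu(B_v)\|P(B_v)\big)\Big].$$

The first bracket is at most $\sum_vH_\mu(v|pa(v))-H_\mu(T)$, which is at most $D(\mu\|q)$.

If $v'$ follows $v$ in a run, then $vB_v\subseteq B_{v'}$. Relative entropy does not increase under marginalization, so each run contributes at most $D(\mu\|P)$ to the last sum. Hence

$$h\le h'+(\lceil|T|/\ell\rceil+1)\log(1/\eta).\qquad∎$$

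### 4.2. The Obstacle in an Arbitrary Ordering

Put $\rho=10\varepsilon m/\Delta$, so that $\rho=\Theta(n)$.

**Lemma 5.** *For every ordering of $U$ there are an initial segment $T$, an event $F$ on $T$, and a string $\omega$ of at most $2Mm$ independent fair coins, jointly distributed with $U$, with the following properties. Write $p_\omega$ for the law of $T$ given $\omega$.*

*(a) We have $p(F)\ge1-e^{-\Omega(m)}$.*

*(b) With probability $1-e^{-\Omega(m)}$, the string $\omega$ is "good" in the following sense. There is a subgroup $G$ of $\mathbb F_2^T$ such that all marginals of $p_\omega$ on at most $\rho$ variables are $G$-invariant, and $F$ fills at most a fraction $2^{-(2M+1)m}$ of each coset of $G$.*

*The implied constants are absolute.*

**Proof.** *The segment.* Reveal the variables in the given order. Call a cell *open* for a layer if fewer than $M$ of its shares in that layer remain unrevealed.

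Every layer carries the first or the second shares of some system. By Lemma 2(d), any $\varepsilon m$ cells contain at least $2M^2m$ shares of that layer. Thus fewer than $\varepsilon m$ cells are open for it at the start. All cells are open at the end, and revealing one variable opens at most one cell, for one layer. Each layer therefore has a first moment at which exactly $\varepsilon m$ cells are open, and the five moments are distinct.

Order the layers by these moments, and take a pattern $g=(a,b;s,t)$ from Lemma 1(b). Let $T$ be the set revealed at the later of the moments of $a$ and $b$. At that time, at least $\varepsilon m$ cells are open for each of $a$ and $b$. At most $\varepsilon m$ cells are open for each of $s$ and $t$.

Below, $\sigma,\tau,\alpha,\beta$ refer to the system of $g$. Apply Lemma 2(d) to $\varepsilon m$ cells open for $a$ and $\varepsilon m$ cells open for $b$. Fewer than $2M\varepsilon m$ of the resulting checks have $\alpha_c$ or $\beta_c$ outside $T$. We can therefore fix a set $\mathcal J$ of exactly $M^2m$ checks with $\alpha_c,\beta_c\in T$.

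*The event.* Put $\gamma=2^{-13}$. Let $F$ be the event that some $z\in\mathbb F_2^m$ satisfies

$$\sum_{c\in\mathcal J}(-1)^{\alpha_c+\beta_c+\sum_{i\text{ input of }c}z_i}\ge\gamma|\mathcal J|.\tag{7}$$

For $z=\sigma$, each exponent is a sum of twelve noise bits. The terms are then independent with mean $2^{-12}=2\gamma$. Equation 3 gives $p(F)\ge1-e^{-\gamma^2M^2m/2}$, which proves (a).

*The coins.* For each site $i$, consider the cell $(i,g,1)$ with the layer $s$, and the cell $(i,g,2)$ with the layer $t$. In each of these $2m$ cells that is not open for its layer, *select* $M$ shares of that layer outside $T$. They may come from any system. The $M$ shares of one cell belong to distinct check equations, because the two shares of an equation lie at different sites.

For every equation containing a selected share, generate its noise bit by first tossing a fair coin. On heads, the noise bit is uniform and we call the equation *erased*. On tails, the noise bit is 0. This gives the correct noise law. Let $\omega$ be the string of these coins.

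Call a site *shielded* if both of its two cells contain a selected share of an erased equation. A cell with selected shares fails to contain such a share with probability $2^{-M}=\varepsilon$, and each coin affects at most two cells. By Equation 3, at most $3\varepsilon m$ cells fail in this way, except with probability at most $e^{-\varepsilon^2m/(4M)}$. Counting also the open cells, at most $5\varepsilon m$ sites are then unshielded. We fix such an $\omega$ and show that it is good.

*The subgroup.* Call a set of checks *closed* if no shielded site is an input of exactly one of its members. A union of closed sets is closed. By Lemma 2(c), a closed set of size at most $10\varepsilon m$ actually has size at most $5\varepsilon m$. Let $\mathcal S_0$ be the union of all these small closed sets. Adding them one at a time shows that $|\mathcal S_0|\le5\varepsilon m$.

Let $u_c\in\mathbb F_2^T$ be the change in the variables of $T$ caused by flipping the plain bit $\beta_c$. Let $G$ be generated by the $u_c$ with $c\in\mathcal J-\mathcal S_0$.

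At a uniform point of a coset of $G$, the bits $\beta_c$ for $c\in\mathcal J-\mathcal S_0$ are independent and uniform, and all other shares are fixed. Since $|\mathcal S_0|\le\gamma|\mathcal J|/2$, a fixed $z$ satisfies Equation 7 with probability at most $e^{-\gamma^2|\mathcal J|/8}$. The fraction of the coset in $F$ is thus at most

$$2^me^{-\gamma^2M^2m/8}\le2^{-(2M+1)m},$$

because $M$ is large.

*The invariance.* Let $B\subseteq T$ with $|B|\le\rho$. Let $f$ be a sum of variables in $B$ such that $(-1)^f$ has nonzero mean under $p_\omega$. By Fourier inversion, it suffices to show that every such $f$ is unchanged by $G$.

Express $f$ in the uniform bits and noise bits, which are independent given $\omega$. As the mean is nonzero, no uniform bit and no erased noise bit occurs. As a linear form in the plain bits, $f$ is therefore a sum of left sides of copy equations and unerased check equations. Let $\mathcal S$ be the set of checks whose check equation in the system of $g$ is used. The bit $\beta_c$ occurs in $f$ exactly when $c\in\mathcal S$. In that case $B$ has a variable at the site of $\beta_c$, so

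$$|\mathcal S|\le\Delta|B|\le10\varepsilon m.$$

Let $i$ be a shielded site. Flip $\sigma_i$, all copies $\tau_{c,i}$, and one selected share of an erased equation in each of the two cells of $i$. By Definition 4, the only variables that change are those two shares. They lie outside $T$, so $f$ is unchanged.

On the other hand, this flip preserves the left side of every copy equation. It changes the left side of an unerased check equation exactly when that equation belongs to the system of $g$ and has $i$ as an input. Hence $i$ is an input of an even number of checks in $\mathcal S$.

Thus $\mathcal S$ is closed, and $\mathcal S\subseteq\mathcal S_0$. It follows that $f$ is unchanged by every generator of $G$. ∎

### 4.3. The Main Theorem

We can now combine the two halves of the argument.

**Theorem 3.** *There are absolute constants $w$ and $\delta>0$ such that, for arbitrarily large $n$, some strictly positive jpd $p$ on a set $U$ of $n$ binary variables has the following properties.*

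*(a) It satisfies a structural marginal factorization of width at most $w$ and length at most $wn$.*

*(b) For every $d\ge0$ and every BN $q$ over $U$ of in-degree at most $d$,*

$$\sum_x\min\big(p(x),q(x)\big)\le3\cdot2^{-\delta n/(d+1)}.$$

*(c) For every DAG on $U$ of in-degree at most $\delta n$, the entropies of $p$ satisfy*

$$\sum_vH(v|pa(v))\ge H(U)+\delta n.$$

**Proof.** Part (a) is Theorem 2. For the other parts, apply Lemma 5 to a topological ordering of the DAG, and put $h=(2M+1)m$.

(b) If $d+1>\rho$, then $n/(d+1)$ is bounded, and the claim is trivial for small $\delta$. Otherwise put $\ell=\lfloor\rho/(d+1)\rfloor$. Then $\lceil|T|/\ell\rceil+1=O(d+1)$.

Marginalizing to $T$ cannot decrease the overlap. The marginal $q(T)$ is a BN of in-degree at most $d$, because $T$ is an initial segment. Also $p(T)=\sum_\omega\Pr(\omega)p_\omega$, where $\Pr(\omega)\ge2^{-2Mm}$. The overlap is therefore at most

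$$1-p(F)+\Pr(\omega\text{ is not good})+\sum_{\omega\text{ good}}\Pr(\omega)\sum_{x\in F}\min\big(p_\omega(x),2^{2Mm}q(x)\big).$$

The first two probabilities are $e^{-\Omega(m)}$. By Lemma 4 with $h'=2Mm$, each inner sum is at most $2^{-\Omega(m/(d+1))}$. Since $m=\Theta(n)$, this proves (b).

(c) Choose $\delta$ so small that $\delta n+1\le\rho$. Let $q_\omega=\prod_{v\in T}p_\omega(v|pa(v))$. For good $\omega$, this BN is $G$-invariant, so $q_\omega(F)\le2^{-h}$. Passing to the indicator of $F$ gives $D(p_\omega\|q_\omega)\ge h\,p_\omega(F)-1$. For other $\omega$, the relative entropy is nonnegative. Averaging yields

$$\sum_{v\in T}H(v\mid pa(v),\omega)-H(T\mid\omega)\ge\big(1-e^{-\Omega(m)}\big)h-1.$$

Conditioning does not increase entropy, and $H(T)\le H(T|\omega)+2Mm$. For large $m$ we obtain

$$\sum_{v\in T}H(v|pa(v))\ge H(T)+m/2.$$

Adding $\sum_{v\notin T}H(v|pa(v))\ge H(U)-H(T)$ completes the proof. ∎

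**Corollary 1.** *The jpd $p$ is given by $O(n)$ marginal tables of bounded size. Every BN over $U$ within total variation distance 0.99 of $p$ has a node with $\Omega(n)$ parents, and hence a CPD table with $2^{\Omega(n)}$ entries. A mixture of BNs of in-degree at most $d$ within that distance has at least $2^{\delta n/(d+1)}/300$ components.*

**Proof.** The overlap must be at least 0.01, and the overlap with a mixture is at most the sum of the overlaps with its components. Apply Theorem 3. ∎

Every jpd is a BN of in-degree $n-1$, so the linear bound on the number of parents is optimal up to a constant factor.

**Corollary 2.** *There is an upper bound on $H(U)$, valid for every jpd and involving only marginals on at most $w$ variables, that is exact at $p$. Every convex combination of chain-rule bounds $\sum_vH(v|pa(v))$ with conditioning sets of size at most $\delta n$ exceeds it at $p$ by at least $\delta n$ bits.*

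**Proof.** Combine Theorem 1 with parts (a) and (c) of Theorem 3. ∎

## 5. CONCLUSION

A structural marginal factorization whose denominators can all be absorbed is a Bayesian network. We have shown that those whose denominators cannot be absorbed include exponentially more succinct representations. They remain closed formulas in small marginals, and they remain equivalent to conditional independence statements. The marginal view of Ref. 1 therefore leads to compactly described models that no sparse Bayesian network on the same variables approximates.

Two questions are left open. Our width $w$ is a very large constant, and we do not know the smallest width at which an exponential gap appears. In addition, our jpd is a marginal of a sparse Bayesian network in which the plain bits are hidden variables. We do not know whether polynomially many hidden variables suffice for every structural marginal factorization of bounded width.
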